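# THE COST OF APPROXIMATING A STATIONARY POINT FROM NOISY VALUES AND SIGNS

Claude

*Autonomous unpublished manuscript*

*For functions of q variables with bounded second derivative, we determine, up to an absolute factor, how many observations with normal errors are needed to find a point where the gradient has norm at most ε. We assume that ε is small and that q exceeds a constant times the squared logarithm of this number. The order is $q\varepsilon^{-2}+q^2\sigma^2\varepsilon^{-6}$, and a procedure using only signs of differences attains it. Exact line searches and noisy comparisons are treated under the same restriction.*

## 1. Introduction

The methods of Kiefer and Wolfowitz [13] and Blum [5] seek a minimum of a function $R$ whose values are observed with error. In 1960 Fabian [10] replaced the observed differences by their signs and added a search along each chosen direction. He also dropped the assumption of a unique minimum. For a non-negative function with bounded second derivative, the aim then becomes a point at which the gradient vanishes.

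Fabian's main practical concern was the growth of the number of observations with the number $q$ of factors. He showed that an irrelevant factor multiplies this number by at most $(q+1)/q$. Three questions remain. How many observations does the problem itself require? What is lost by keeping only signs? What can searches along lines gain? We answer them in the minimax sense.

Let $\mathscr R$ be the class of non-negative, twice differentiable functions on the Euclidean space $E_q$ with $\|D_2R\|\le L$ and $R(0)\le\Delta$. We seek a point $X$ with $|DR(X)|\le\varepsilon$. Put

$$K=\frac{L\Delta}{\varepsilon^2},\qquad u=\frac{\varepsilon^2}{L\sqrt q}.\tag{1.1}$$

We consider four experiments.

- **(V) Values.** A query is a point $x$. The answer is $R(x)$ plus an independent centred normal error of variance $\sigma^2\ge0$.
- **(Λ) Lines.** A query is a line. The answer is the whole restriction of $R$ to that line, without error.
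- **(S) Signs.** A query is a pair $x,x'$. The answer is the sign of $R(x)+e-R(x')-e'$, where $e,e'$ are fresh independent errors with an arbitrary fixed law $G$. Ties are broken by a fair coin. With a fixed *lapse probability* $\eta\in(0,1)$ the answer is replaced by a fair coin. We write $\varphi(t)=P(|e-e'|<t)$.
- **(M) Comparisons with a margin.** A query is a pair $x,x'$, and the answer is $S=\pm1$. We require only that $\operatorname{sign}(d)\,\mathbf E(S\mid\text{past})\ge\psi(|d|)$ whenever $d=R(x)-R(x')\ne0$. Here $\psi:(0,\infty)\to(0,1]$ is a given non-decreasing function. The source of the answers may depend on $R$ and on the past.

The *cost* of an experiment is the least $n$ for which some adaptive randomized procedure with $n$ queries succeeds with probability at least $1/2$. It must do so for every $R\in\mathscr R$ and, in (M), for every admissible source.

**(1.2) Theorem.** *Let $q\ge1$ and $K\ge1$. In (M), the sign procedure of section 3 succeeds with probability at least $9/10$ after at most $CqK/\psi(cu)^2$ comparisons, where $c,C$ are absolute constants.*

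*In particular, suppose values are observed with independent, identically distributed errors, and some interval of length $2\sigma$ has probability at least $1/2$ under the error law. Then $CqK(1+\sigma^2/u^2)$ observations suffice.*

The main result is the converse.

**(1.3) Theorem.** *Define $N$ by the following table, in which $C_*$ is an absolute constant.*

| Experiment | $N$ |
|---|---|
| (V) | $qK(1+\sigma^2/u^2)=qL\Delta\,\varepsilon^{-2}+q^2\sigma^2L^3\Delta\,\varepsilon^{-6}$ |
| (Λ) | $qK$ |
| (S) | $qK/\varphi(u)^2$ |
| (M) | $qK/\psi\big(C_*u\sqrt{\log(2/\psi(u))}\big)^2$ |

*Suppose that*

$$K\ge C,\qquad q\ge C\log^2N.\tag{1.3.1}$$

*Then the cost of each experiment is at least $cN$. For (V), (Λ) and (S) it is also at most $CN$. The constants $c,C>0$ are absolute, except in (S), where they depend on $\eta$ but not on $G$.*

For (V) with fixed $L,\Delta,\sigma$ and small $\varepsilon$, condition (1.3.1) asks only that $q$ exceed a multiple of $\log^2(1/\varepsilon)$. In this range the three questions have the following answers.

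1. The cost is linear in $q$ while $\sigma\le u$, and quadratic in $q$ beyond that level.
2. Signs lose at most a constant factor against the full normal observations, and they need no moments of the errors.
3. An exact search along an entire line is, in the worst case, worth only a bounded number of exact values.

For (S) the theorem gives the order for each error law separately. For example, if $\varphi(t)\asymp t^\beta$ as $t\to0$, the order is $q^{1+\beta}\varepsilon^{-2-4\beta}$.

Several upper bounds of these orders are known. Spall [17] used two observations per step along a random direction. For exact values the order $q\varepsilon^{-2}$ was obtained by Nesterov and Spokoiny [14], and for exact comparisons by Bergou, Gorbunov and Richtárik [4]. For values with errors of bounded variance, Akhavan, Chzhen, Pontil and Tsybakov [1] obtained $q^2\varepsilon^{-6}$. Jamieson, Nowak and Recht [12] studied margin conditions and repeated comparisons for strongly convex functions, and noisy comparisons for non-convex functions are treated in [9]. Theorem (1.2) combines these devices.

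On the side of lower bounds, Shamir [16] showed that a factor $q^2$ is necessary for strongly convex functions. Chen, Scheinberg and Xiong [8] recently showed, for comparisons with a smooth link function, that estimating one gradient requires order $q^2\varepsilon^{-4}$ comparisons. They also obtained the upper bound $q^2\varepsilon^{-6}$ for finding a stationary point. I know of no earlier matching lower bound for the latter problem, from comparisons or from values.

For observed gradients, Carmon, Duchi, Hinder and Sidford [7] and Arjevani et al. [3] proved sharp bounds by hiding a chain of directions which must be discovered in order. We borrow this principle. Their chains use a new orthogonal direction for each link, so the dimension must be at least of order $K$. The case of small dimension was raised by Vavasis [18] and by Bubeck and Mikulincer [6].

Our proof has two new parts. The first is a chain with order $K$ links which occupies only order $\log K$ blocks of coordinates. The blocks are reused as registers are reused in evaluating a binary tree [15], and each link can then be hidden in $q/4$ dimensions. The second is an information inequality which bounds the time spent on one link without any smoothness of the law of the answers.

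Section 2 contains notation and a lemma on error laws. Section 3 proves the upper bounds. Section 4 constructs the functions, section 5 treats one link, and section 6 proves the lower bounds. Section 7 contains concluding remarks.

## 2. Notation and a lemma on errors

We write $DR$ and $D_2R$ for the gradient and the Hessian, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive absolute constants which may change between occurrences. Logarithms are natural, and $I$ denotes mutual information. Every query is regarded as a subset of a line.

**(2.1) Lemma.** *Let $e,e'$ be independent with law $G$, and put $\Psi(d)=\mathbf E\operatorname{sign}(d+e-e')$. For $t>0$, $r\ge1$ and real $d,d'$,*

$$\Psi(t)=-\Psi(-t)\ge\varphi(t)>0,\qquad \varphi(rt)\le9r\,\varphi(t),\tag{2.1.1}$$

$$|\Psi(d)-\Psi(d')|\le6\varphi(t)\,(1+|d-d'|/t).\tag{2.1.2}$$

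*If some interval of length $2\sigma$ has $G$-probability at least $1/2$, then $\varphi(t)\ge t/(4t+8\sigma)$.*

Proof. The difference $e-e'$ is symmetric. Hence $\Psi$ is odd and $\Psi(t)=P(-t\le e'-e<t)\ge\varphi(t)$.

Put $p_j=G([jt,(j+1)t))$. Then $\varphi(t)\ge\sum p_j^2>0$. If $e-e'$ lies in a given closed interval of length $t$, the difference of the cell indices of $e$ and $e'$ has at most three possible values. Each value has probability at most $\sum p_j^2$, by the Cauchy–Schwarz inequality. So every such interval has probability at most $3\varphi(t)$; compare [2]. Covering longer intervals gives the remaining inequality of (2.1.1), and also (2.1.2).

Finally, an interval of length $2\sigma$ is covered by at most $1+2\sigma/t$ disjoint half-open intervals of length $t$. The Cauchy–Schwarz inequality gives the last assertion. ∎

## 3. The sign procedure

Put

$$a=\frac{\varepsilon}{100Lq},\quad b=\frac{\varepsilon}{200L\sqrt q},\quad t=\frac{b\varepsilon}{100}=\frac u{20000},\quad m=\Big\lceil\frac3{\psi(t)^2}\Big\rceil,\quad n_1=\lceil10^4qK\rceil .$$

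Start from $X_1=0$. At step $n$ draw a standard normal vector $\xi_n$, and compare $X_n+b\xi_n$ with $X_n-b\xi_n$ exactly $m$ times. Let $Y_n$ be the sign of the sum of the answers, and put

$$X_{n+1}=X_n-aY_n\xi_n .$$

The output $X$ is chosen uniformly from $X_1,\dots,X_{n_1}$.

**(3.1) Theorem.** *For every $R\in\mathscr R$ and every admissible source in (M), we have $\mathbf E|DR(X)|\le\varepsilon/10$.*

Proof. Condition on the past at the beginning of step $n$, and omit the index of $\xi_n$ and $Y_n$. Put $g=DR(X_n)$ and

$$d=R(X_n+b\xi)-R(X_n-b\xi)=2b\langle g,\xi\rangle+j(\xi).$$

The remainder $j$ is odd, and $|Dj(\xi)|\le2Lb^2|\xi|$. The Gaussian Poincaré inequality therefore gives $\mathbf E|j|\le2Lb^2\sqrt q$.

Suppose $|d|\ge t$. By the Azuma–Hoeffding inequality,

$$P(Y\ne\operatorname{sign}d\mid\xi)\le e^{-m\psi(t)^2/2}\le1/4,$$

so $\mathbf E(Yd\mid\xi)\ge|d|/2$. If $|d|<t$, then $Yd\ge-|d|$. In both cases $\mathbf E(Yd\mid\xi)\ge|d|/2-3t/2$. Consequently

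$$\mathbf E\,Y\langle g,\xi\rangle\ge\frac{|g|}{\sqrt{2\pi}}-\frac{3(\mathbf E|j|+t)}{4b}\ge\frac{|g|}{\sqrt{2\pi}}-0.015\,\varepsilon .$$

Taylor's formula and the equality $Laq/2=0.005\,\varepsilon$ now give

$$\mathbf ER(X_{n+1})\le\mathbf ER(X_n)-a\Big(\frac{\mathbf E|DR(X_n)|}{\sqrt{2\pi}}-0.02\,\varepsilon\Big).$$

Sum over $n$ and use $\Delta/(an_1)\le0.01\,\varepsilon$. We get $\mathbf E|DR(X)|\le0.03\sqrt{2\pi}\,\varepsilon<\varepsilon/10$. ∎

**(3.2) Proof of the upper bounds.** The first part of Theorem (1.2) follows by Markov's inequality. The second follows from Lemma (2.1), and it includes (V). In (Λ) one query supplies an exact comparison. In (S) the margin condition holds with $\psi=(1-\eta)\varphi$, and $\varphi(t)\ge c\varphi(u)$ by (2.1.1). ∎

## 4. A long chain in few coordinates

**(4.1) Construction.** Let $T\ge1$ and $q\ge4T$. Take the complete binary tree of height $T$ with root $o$. Leaves have height $0$, and the children of $v$ are $v0$ and $v1$. Order the vertices recursively: first the subtree of $v0$, then the subtree of $v1$, then $v$. Denote this order by $\prec$.

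Choose $2T+1$ disjoint blocks of coordinates. One belongs to the root. At each height $\ell<T$, one block is shared by all left children and another by all right children. The two blocks of height $0$ have dimension $\lfloor q/4\rfloor$, and the others have dimension $\lfloor q/(4T)\rfloor$.

For a block $B$ of height $\ell$, put $z_B(x)=2^{-\ell/2}x_B$. Write $z_v=z_B$ if $v$ belongs to $B$. Each vertex has a *key* $\theta_v$, a vector of the same dimension as $z_v$. Put $d_v=|z_v-\theta_v|$.

Fix a smooth non-increasing function $\gamma$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define

$$g_v=\gamma(8d_v),\qquad h_v=\gamma(32d_v),\qquad p_v=\frac12+\frac{\gamma(|z_v|-3)}{50}\Big(\langle z_v,\theta_v\rangle-\frac{|z_v|^2}2\Big).$$

If $|\theta_v|\le2$, these functions take values in $[0,1]$, and their first two derivatives in $z_v$ are bounded by absolute constants. The function $p_v$ will lead $z_v$ towards its key. On the way, $g_v$ switches off the descendants of $v$, and only afterwards does $h_v$ open the next task.

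Put $\alpha_\ell=2^{3\ell/4}$, $\beta_0=1$ and $\beta_\ell=2\beta_{\ell-1}+\alpha_\ell$. Then $\beta_\ell\le7\cdot2^\ell$. For a leaf put $H_v=p_v$. For a vertex of height $\ell\ge1$ put

$$H_v=(1-g_v)(H_{v0}+h_{v0}H_{v1})+2\beta_{\ell-1}g_v+\alpha_\ell\,p_v\big[g_v+(1-g_v)h_{v0}h_{v1}\big].\tag{4.1.1}$$

Let $C_0$ exceed by one the absolute bound on the first derivative of $p_v$. Put

$$W(z)=C_0\int_0^{|z|}(1-\gamma(t-2))\,dt.$$

This function vanishes for $|z|\le3$ and has radial derivative $C_0$ for $|z|\ge4$. Finally let

$$f=\beta_T-H_o+\sum_B\alpha_{\ell(B)}W(z_B).\tag{4.1.2}$$

We say that a set *touches* $v$ if it contains a point with $d_v\le1/4$.

**(4.2) Theorem.** *There are absolute constants $0<c_1\le1\le C_1$ with the following properties.*

(i) *If all keys have norm at most $2$, then $f$ is smooth, $f\ge0$, $f(0)\le7\cdot2^T$ and $\|D_2f\|\le C_1$.*

(ii) *Under the same assumption, $|Df(x)|\ge c_1$ at every point $x$ which does not touch the root.*

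(iii) *For arbitrary keys and every leaf $v$ there is a function*

$$f_v(x)=f_v^0(x)+\rho_v(x)\langle z_v(x),\theta_v\rangle$$

*which agrees with $f$ near every point that touches no vertex $w\succeq v$. The scalar functions $f_v^0,\rho_v$ depend only on the keys preceding $v$. Moreover $|\rho_vz_v|\le1/10$ and $\|D(\rho_vz_v)\|\le C_1$.*

We first prove two lemmas. In them $H_o$ is regarded as a polynomial in independent variables $g_v,h_v,p_v$. Define

$$\omega_o=1,\qquad\omega_{v0}=\omega_v(1-g_v),\qquad\omega_{v1}=\omega_v(1-g_v)h_{v0}.$$

By (4.1.1), the derivative $\pi_v=\partial H_o/\partial p_v$ equals $\omega_v$ for a leaf. For a vertex of height $\ell\ge1$ it is

$$\pi_v=\omega_v\alpha_\ell\big[g_v+(1-g_v)h_{v0}h_{v1}\big].\tag{4.2.1}$$

**(4.3) Lemma.** *Let all variables lie in $[0,1]$. Then $0\le H_v\le\beta_\ell$ at height $\ell$. The derivative of $H_o$ in a variable of height $\ell$ lies in $[0,9\cdot2^\ell]$. A second derivative in variables of heights $\ell,\ell'$ has absolute value at most $9\cdot2^{\min(\ell,\ell')}$.*

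Proof. The bound on $H_v$ follows by induction. It gives $H_{v0}+h_{v0}H_{v1}\le2\beta_{\ell-1}$, and hence $0\le\partial H_o/\partial g_v\le\beta_\ell$. Also $0\le\pi_v\le\alpha_\ell$. The variable $h_v$ enters only through the formula for the parent of $v$, so $0\le\partial H_o/\partial h_v\le\beta_\ell+\alpha_{\ell+1}$.

The polynomial is affine in each variable. Thus a mixed second derivative is the difference of two values of either of the corresponding first derivatives, and pure second derivatives vanish. ∎

**(4.4) Lemma.** *For every $x$ there is a set $V(x)$ containing exactly one vertex from each block, with the following property. At all points near $x$, the value of $H_o$ is unchanged if the variables of the vertices outside $V(x)$ are given arbitrary values.*

Proof. Start at the root and include it. From a vertex $v$ which is not a leaf, include both children and proceed as follows.

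If $d_{v0}(x)>3/32$, then $h_{v0}=0$ near $x$. The proper descendants of $v1$ have no influence, and we continue from $v0$.

Otherwise $g_{v0}=1$ near $x$. The proper descendants of $v0$ have no influence, and we continue from $v1$. ∎

**(4.5) Proof of Theorem (4.2).**

(i) The bounds on $f$ follow from Lemma (4.3). As a function of $x$, a variable of height $\ell$ has first derivative at most $C2^{-\ell/2}$ and second derivative at most $C2^{-\ell}$. By Lemma (4.4), at most three variables per block need be considered.

The chain rule and Lemma (4.3) show that the submatrix of $D_2H_o$ belonging to two blocks of heights $\ell,\ell'$ has norm at most

$$C\,2^{\min(\ell,\ell')}2^{-(\ell+\ell')/2}=C\,2^{-|\ell-\ell'|/2}.$$

These numbers have bounded row and column sums, so $\|D_2H_o\|\le C$. The last sum in (4.1.2) has a block diagonal Hessian, whose blocks have norm at most $C\alpha_\ell2^{-\ell}\le C$.

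(ii) Suppose first that $|z_B|\ge4$ for some block $B$ of height $\ell$. All $g_v,h_v$ of that block vanish near $x$. Only one of its $p_v$ has any influence, and its coefficient is at most $\alpha_\ell$. By the choice of $C_0$, the radial derivative of $f$ in $z_B$ is at least $\alpha_\ell$. Hence $|Df|\ge\alpha_\ell2^{-\ell/2}\ge1$.

Now let $|z_B|<4$ for all blocks. Put $\tau_\ell=2^{-\ell/4}/12$, so that $\sum_{\ell\ge1}\tau_\ell<1/2$. We descend from the root through vertices with $d_v>1/32$. At such a vertex, of height $\ell$, apply the first of these rules that is applicable:

1. Stop if $v$ is a leaf or $g_v\ge\tau_\ell$.
2. Go to $v0$ if $d_{v0}>1/32$.
3. Go to $v1$ if $d_{v1}>1/32$. In this case $h_{v0}=1$.
4. Stop. In this case $h_{v0}=h_{v1}=1$.

Each move multiplies $\omega$ by at least $1-\tau_\ell$. The final vertex $v$, of height $\ell$, therefore has $\omega_v\ge1/2$. In every stopping case,

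$$\pi_v\ge\tfrac12\alpha_\ell\tau_\ell=2^{\ell/2}/24 .$$

Since $\pi_v>0$, the vertex $v$ is the member of $V(x)$ in its block.

Move $z_v$ towards $\theta_v$ at unit speed. Then $g_v$ and $h_v$ do not decrease, and $p_v$ increases at rate $d_v/50\ge1/1600$. The function $W(z_v)$ does not increase, because $|\theta_v|\le2$ and $W$ vanishes on the ball of radius $3$. All first derivatives of the polynomial $H_o$ are non-negative, so

$$|Df(x)|\ge2^{-\ell/2}\pi_v/1600\ge1/38400 .$$

(iii) Define $f_v$ by replacing $g_w$ and $h_w$ with zero for every $w\succeq v$. This changes nothing near a point which touches none of these vertices.

We claim that after the replacement $\pi_w=0$ for all $w\succ v$. If $w$ is not a leaf, its immediate predecessor is $w1\succeq v$. Thus $g_w=h_{w1}=0$, and (4.2.1) applies. If $w$ is a leaf, let $y$ be the lowest common ancestor of $v$ and $w$. Then $y0\succeq v$, and $\omega_w$ contains the factor $h_{y0}=0$.

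So $f_v$ does not involve the keys following $v$, and it involves $\theta_v$ only through $p_v$. This gives the required form, with $\rho_v=-\omega_v\gamma(|z_v|-3)/50$ and $\omega_v$ computed after the replacement.

The function $\omega_v$ is a product of factors in $[0,1]$, with at most two at each height. A factor of height $\ell$ has gradient at most $C2^{-\ell/2}$. Since $\rho_v=0$ for $|z_v|\ge5$, the two bounds follow. ∎

## 5. The time needed to find one key

Let $\vartheta$ be a standard normal vector in $E_k$. A *one-key problem of amplitude $\nu$* is a random function

$$R_\vartheta(x)=R^0(x)+\langle w(x),\vartheta\rangle,\qquad w(x)=\rho(x)\zeta(x),\qquad|w(x)|\le\nu/2 .$$

Here $R^0,\rho$ are known scalar functions, and $\zeta:E_q\to E_k$ is a known linear map. A query *hits* if it contains a point $x$ with $|\zeta(x)-\vartheta|\le\sqrt k/4$.

We call $n$ a *delay* if, in every such problem and for every procedure, the probability of a hit among the first $n$ queries is at most $1/8$. In (M) we are free to choose the admissible source. Hits are not announced, and the answers continue to come from $R_\vartheta$ after a hit.

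**(5.1) Theorem.** *Let $k\ge128$, $\nu\ge u$ and $1\le n\le e^{k/8}$. Then $n$ is a delay in each of the following cases:*

(a) *in (Λ) and (V), if $n\le k/16$;*

(b) *in (V), if $n\le k\sigma^2/(8\nu^2)$;*

(c) *in (S), if $n\le c\eta^2k/\varphi(\nu)^2$;*

(d) *in (M), if $n\le k/(512\,\psi(t)^2)$, where $t=4\nu\sqrt{2\log(2/\psi(u))}$.*

**(5.2) Lemma.** *Let $Z$ be a normal vector in $E_k$, $k\ge8$, whose covariance has at least $7k/8$ eigenvalues not less than $1/2$. The probability that $Z$ lies within $\sqrt k/4$ of a given line is at most $e^{-k/4}$.*

Proof. The span of the corresponding eigenvectors contains a subspace orthogonal to the line, of dimension $r\ge3k/4$. The projection of $Z$ on this subspace has density at most $\pi^{-r/2}$. A ball of radius $\sqrt k/4$ in it has volume at most $(2\pi e/r)^{r/2}(k/16)^{r/2}$. The probability is therefore at most

$$\Big(\frac{ek}{8r}\Big)^{r/2}\le\Big(\frac e6\Big)^{3k/8}\le e^{-k/4}.\qquad∎$$

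After comparisons the conditional law of $\vartheta$ is no longer normal, and it may have a large variance in the direction of the next query. The next lemma allows the extra information from such a query to be charged to the movement of the conditional mean.

**(5.3) Lemma.** *Let $O_j$ be a record containing the $j$-th answer and possibly further information. Let $\mathscr F_j$ be generated by $O_1,\dots,O_j$ and the randomization of the procedure. Put $m_j=\mathbf E(\vartheta\mid\mathscr F_j)$. Suppose that, conditionally on every past,*

$$I(\vartheta;O_j)\le\varkappa+\tfrac14\mathbf E|m_j-m_{j-1}|^2.\tag{5.3.1}$$

*If $k\ge128$, $n\le e^{k/8}$ and $n\le k/(256\varkappa)$, then the probability of a hit among the first $n$ queries is at most $1/8$.*

Proof. Put $I_n=I(\vartheta;\mathscr F_n)$. The chain rule and the orthogonality of martingale increments give

$$I_n\le n\varkappa+\tfrac14\mathbf E|m_n|^2<\infty.$$

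A law with mean $m$ has relative entropy at least $|m|^2/2$ with respect to the standard normal law. This is the entropy variational inequality for the function $\langle m,\cdot\rangle$. Hence $\mathbf E|m_n|^2\le2I_n$, and so $I_n\le2n\varkappa\le k/128$.

If $\vartheta$ were independent of $\mathscr F_n$, Lemma (5.2) would bound the probability of a hit by $ne^{-k/4}\le e^{-k/8}$. The data processing inequality, applied to this event, gives

$$P(\text{hit})\le\frac{I_n+\log2}{k/8}\le\frac18.\qquad∎$$

**(5.4) Proof of Theorem (5.1).**

(a), (b) The restriction of $R_\vartheta$ to a line is determined by two linear functionals of $\vartheta$, and in (Λ) we may reveal both. In either experiment the conditional law of $\vartheta$ is then normal.

In case (a), its covariance is the identity on a subspace of codimension at most $2n\le k/8$. In case (b), its inverse covariance is the identity plus $\sigma^{-2}\sum w_jw_j^{\top}$. The added matrix has trace at most $k/8$, so at most $k/8$ of its eigenvalues exceed one.

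In both cases Lemma (5.2) applies before each query. The probability of a hit is at most $ne^{-k/4}\le1/8$.

For (c) and (d), condition on the past. The difference to be compared has the form $d=d^0+\langle w,\vartheta\rangle$ with $|w|\le\nu$. Let $\mu$ be its conditional mean. For any part $Z$ of the record, Jensen's inequality gives

$$\mathbf E|m_j-m_{j-1}|^2\ge\nu^{-2}\,\mathbf E\big(\mathbf E(d\mid Z)-\mu\big)^2.\tag{5.4.1}$$

(c) Write $\varphi=\varphi(\nu)$, $\lambda=\operatorname{Var}(d)/\nu^2$ and $B=73/\eta$. We verify (5.3.1) with $\varkappa=3B^2\varphi^2$.

If $B\varphi^2>1/8$, record only the answer $S$. Its information is at most $\log2\le\varkappa$.

Otherwise record also $Z=d/\nu+\xi/\varphi$, where $\xi$ is an independent standard normal variable. Given $\vartheta$, the answer has mean $(1-\eta)\Psi(d)$. Compare its law with the law of mean $(1-\eta)\Psi(\mu)$, and bound relative entropy by the $\chi^2$ divergence. By (2.1.2),

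$$I(\vartheta;S)\le\eta^{-1}\mathbf E(\Psi(d)-\Psi(\mu))^2\le72\eta^{-1}\varphi^2(1+\lambda).$$

Also $I(\vartheta;Z)\le\varphi^2\lambda/2$. Since $S$ and $Z$ are independent given $\vartheta$,

$$I(\vartheta;S,Z)\le B\varphi^2(1+\lambda).$$

The conditional mean explains at least as much variance as the best linear predictor. Thus (5.4.1) gives

$$\mathbf E|m_j-m_{j-1}|^2\ge\frac{\lambda^2}{\lambda+\varphi^{-2}}\ge\tfrac12\min(\lambda,\varphi^2\lambda^2).$$

We have both $B\varphi^2\lambda\le\lambda/8$ and $B\varphi^2\lambda\le2B^2\varphi^2+\varphi^2\lambda^2/8$. These inequalities prove (5.3.1), and Lemma (5.3) applies.

(d) Let $J$ be the integer such that $d$ lies in the cell $\mu+t\,[J-\frac12,J+\frac12)$. The source answers as follows.

- If the closure of this cell does not contain zero, it gives the true sign, which is determined by $J$.
- Otherwise $|d|\le t$, and it gives an answer with mean $\psi(t)\operatorname{sign}d$.

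This source is admissible. Record $(J,S)$. Comparison with a fair coin shows that $I(\vartheta;S\mid J)\le\psi(t)^2$.

Put $\beta=t^2/(16\nu^2)=2\log(2/\psi(u))>1$. By Gibbs' inequality, the entropy of $J$ is at most

$$\beta\,\mathbf EJ^2+\log\sum_{i\in\mathbb Z}e^{-\beta i^2}\le\beta\,\mathbf EJ^2+3e^{-\beta}\le\beta\,\mathbf EJ^2+\psi(t)^2 .$$

The last step uses $t\ge u$. On the other hand $|\mathbf E(d\mid J)-\mu|\ge t|J|/2$, so (5.4.1) gives

$$\tfrac14\mathbf E|m_j-m_{j-1}|^2\ge\beta\,\mathbf EJ^2.$$

Hence (5.3.1) holds with $\varkappa=2\psi(t)^2$, and Lemma (5.3) applies. ∎

## 6. The lower bounds

With the constants of Theorem (4.2), put

$$s=\frac{2C_1\varepsilon}{c_1L},\qquad A=\frac{4C_1\varepsilon^2}{c_1^2L},\qquad R(x)=Af(x/s).$$

Let $T$ be the largest integer with $7\cdot2^TA\le\Delta$. For $K\ge C$ we have $T\ge1$ and $cK\le2^T\le K$. From now on, touching refers to the point $x/s$.

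If all keys have norm at most $2$, then $R\in\mathscr R$, and $|DR|\ge2\varepsilon$ at every point which does not touch the root.

Choose the keys independently. In a block of dimension $r$, let $\sqrt r\,\theta_v$ be standard normal. Put $k=\lfloor q/4\rfloor$, and for a leaf $v$ put $R_v(x)=Af_v(x/s)$.

Given the preceding keys, $R_v$ is a one-key problem with $\vartheta=\sqrt k\,\theta_v$ and $\zeta(x)=\sqrt k\,z_v(x/s)$. A query hits exactly when it touches $v$. By Theorem (4.2)(iii) we have $|w|\le A/(10\sqrt k)$. We may therefore take the amplitude $\nu=C_2u$, with an absolute constant $C_2\ge1$.

**(6.1) Theorem.** *Let $N\ge K$ satisfy (1.3.1), and let $n\le N$ be a delay for these one-key problems. For every procedure using fewer than $2^{T-1}n$ queries there is an $R\in\mathscr R$, and in (M) an admissible source, for which it fails with probability at least $2/3$.*

Proof. Treat the output as one more query containing that point, and let the procedure repeat this query forever.

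We define an auxiliary run with one stage for each leaf, taken in the order $\prec$. During the stage of $v$, the answers come from the one-key problem $R_v$. The stage ends when $n$ queries have been answered, or earlier if a query touches $v$. In the latter case we call the stage *short* and pass that query, unanswered, to the next stage.

The run before the stage of $v$ involves only the keys preceding $v$. Thus $\theta_v$ is independent of this history and of the preceding keys. Up to its first hit, the stage is a run of a one-key problem, so it is short with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ fewer than half of the stages are short. In that case at least $2^{T-1}n$ queries are answered.

Call it a *jump* if a query answered during the stage of $v$ touches some $w\succ v$. The key of $w$ is independent of the run up to the end of that stage. There are at most $2^Tn$ answered queries and fewer than $2^{T+1}$ vertices. Each block has dimension at least $k'=\lfloor q/(4T)\rfloor$. By Lemma (5.2), the probability of a jump is at most

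$$2^{2T+1}n\,e^{-k'/4}.$$

By the Chernoff bound for $\chi^2$, the probability that some key has norm greater than $2$ is at most $2^{T+1}e^{-k'/2}$. The two bounds add up to at most $4N^3e^{-k'/4}$. Since $T\le\log_2N$, condition (1.3.1) makes this less than $1/12$.

Thus with probability at least $2/3$ all keys have norm at most $2$, no jump occurs, and the output is among the answered queries. Call this event $\Omega_0$.

Until a jump occurs, a query answered during the stage of $v$ touches no $w\succeq v$. By Theorem (4.2)(iii), $R_v$ agrees with $R$ near that query. In (V), (Λ) and (S), the auxiliary and the true run therefore coincide on $\Omega_0$ if the same errors are used.

In (M), let the true source follow the auxiliary run until a jump or the end of the last stage, and give correct signs from that query on. For every fixed choice of keys this source is admissible for $R$, and the two runs again coincide on $\Omega_0$.

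On $\Omega_0$ the output does not touch the root, so its gradient has norm at least $2\varepsilon$. Averaging over the keys gives a fixed choice, with all norms at most $2$, for which the procedure fails with probability at least $2/3$. ∎

**(6.2) Proof of Theorem (1.3).** The upper bounds were proved in (3.2). For the lower bounds put $C_*=4\sqrt2\,C_2$ and $n=\lfloor cN/K\rfloor$, with $c$ sufficiently small. In (S) the constants may depend on $\eta$.

In all four cases $N/K\ge q$. By (1.3.1) we may therefore assume that $k\ge128$ and $1\le n\le N\le e^{k/8}$. Theorem (5.1) shows that $n$ is a delay:

- for (Λ), by part (a);
- for (V), by part (a) if $\sigma\le u$ and by part (b) otherwise;
- for (S), by part (c), since $\varphi(\nu)\le9C_2\varphi(u)$;
- for (M), by part (d).

By Theorem (6.1), the cost is at least $2^{T-1}n\ge cN$. ∎

## 7. Concluding remarks

**(7.1) Observed gradients.** Suppose the answer at $x$ is $DR(x)$ plus an independent centred normal vector whose covariance is $\sigma^2/q$ times the identity. Put $N=K(1+\sigma^2/\varepsilon^2)$. Under (1.3.1), the cost is at least $cN$.

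Indeed, Theorem (4.2)(iii) shows that $DR_v(x)$ is affine in $\vartheta$, with a linear part of norm at most $C\varepsilon/\sqrt q$. After at most $c\sigma^2/\varepsilon^2$ answers, all eigenvalues of the conditional covariance of $\vartheta$ are still at least $1/2$. By Lemma (5.2), $\max(1,\lfloor c\sigma^2/\varepsilon^2\rfloor)$ is a delay. The proof of Theorem (6.1) applies unchanged, because $R_v$ and $R$ agree in a neighbourhood of each answered query.

This matches the upper bound of Ghadimi and Lan [11]. The orders $\varepsilon^{-2}$ and $\varepsilon^{-4}$ of [7] and [3] thus hold already in dimension of order $\log^2(1/\varepsilon)$, and the second holds with additive normal errors.

**(7.2) Irrelevant factors.** Suppose $R$ depends only on the projection of $x$ on an unknown subspace of dimension at most $q_0$. Run the procedure of section 3 in $E_q$, with $q_0$ in place of $q$ in its constants. In the proof of Theorem (3.1) only the projection of $\xi_n$ matters, so the bound holds with $q_0$ in place of $q$. Once a bound on the number of relevant factors is known, irrelevant ones cost nothing. The quadratic growth in Theorem (1.3) comes from relevant factors, and does not conflict with [10, (9.2)].

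**(7.3) Unsolved questions.** Some condition on the dimension is necessary, since for $q=1$ a single query in (Λ) reveals the function. We do not know whether $\log^2N$ in (1.3.1) can be replaced by $\log N$. In (M) the upper and lower bounds differ by the square root of a logarithm inside $\psi$. In (S) the lower bound uses the positive lapse probability, and the cost for an arbitrary error law without lapses is not determined here.
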